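\documentclass[11pt]{article}
\usepackage[a4paper]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\sgn}{sgn}

\title{A Short Proof of the Whittle Index Formula\\ for Crawling Ephemeral Content}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A crawler has to share its visits among sites whose content loses value with time. For a deterministic model of this task with average reward, Avrachenkov and Borkar found the Whittle index in closed form. We give an elementary proof of their theorem in about a page. An affine substitution turns the dynamic programming equation into a recursion that is solved by a sum of positive parts. This sum yields the value function, the optimal threshold, indexability and the index formula together. Separately, we show that the variant with observed random arrivals and Lipschitz value functions is indexable, but that the deterministic formula does not carry over to it.

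\medskip
\noindent\textbf{Key-words:} Whittle Index, Restless Bandit, Crawler, Ephemeral Content
\end{abstract}

\section{Introduction}

News items and social network posts attract readers only for a short while. A crawler that visits a site too late collects material of little value, and one that comes too early finds little to collect. Avrachenkov and Borkar \cite{AB} cast this trade-off as a restless bandit problem in the sense of Whittle \cite{Whittle}. Their main result, \cite[Theorem 1]{AB}, gives the average reward Whittle index of a site whose state, the expected utility of its uncollected content, evolves deterministically.

The proof in \cite{AB} starts from the discounted problem. It shows that the value functions are uniformly Lipschitz, monotone and convex, passes to the average reward by compactness, derives a threshold structure, and then evaluates a crawling cycle. Ni\~no-Mora gave a second proof. In \cite[Section 12.1]{NM20} he treats the discounted model by a general verification theorem based on partial conservation laws. In \cite[Proposition 5.3]{NM26} he obtains the average reward result by a vanishing discount transfer of the performance metrics of threshold policies. Vanishing discount is also the route to average cost threshold policies in the general restart model of \cite{APZ}.

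In the present note we find all continuous solutions of the average reward equation directly. The idea is to replace the unknown optimal reward by an affine function of it, which turns out to be the crawling threshold. The subsidy then drops out of the functional equation and survives only in the normalization of the value function. That normalization is the index formula. The proof, given in Sections 4 and 5, covers all real subsidies and the whole state interval. It needs no discounting, compactness argument, convexity or evaluation of policies, and it quotes no result from control theory. Section 6 is a complement on the stochastic model, for which \cite{AB} asserts the same formula. We show that indexability holds there and that the formula fails.

Several ingredients have precedents. Our recursion has the form of Lindley's \cite{Lindley}, and Lemma 1 is a deterministic instance of the monotone case of optimal stopping \cite{CRS}. The argument closest in spirit is that of Tripathi and Modiano \cite{TM}, who solve the average cost equation of an age of information problem starting from a threshold ansatz. For a suitable age cost, their index agrees with the one below on the countably many states that can follow a crawl. Their model does not contain the other states. Section 6 borrows the calibration of an index by a stopping problem from the theory of the Gittins index \cite{GGW}. Indexability of discounted bandits with restarts was studied in \cite{AM}.

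\section{Model}

We use the model and notation of \cite{AB}. Source $i\in\{1,\dots,N\}$ publishes items at the points of a Poisson process of rate $\Lambda_i>0$. Their initial utilities are nonnegative and i.i.d., independent of the arrival times, with mean $\bar\xi_i\in(0,\infty)$. Utility decays exponentially at rate $\mu_i>0$, and decisions are made every $T>0$ time units. Put
\[
\alpha_i=e^{-\mu_iT},\qquad u_i=\frac{\Lambda_i\bar\xi_i}{\mu_i}(1-\alpha_i).
\]
The state $X_i(t)$ is the expected utility waiting at source $i$. A crawl (the active action) earns $X_i(t)$, uses $C_i>0$ units of a budget, and gives $X_i(t+1)=u_i$. The passive action earns nothing and gives $X_i(t+1)=\alpha_iX_i(t)+u_i$. The crawler seeks the largest long run average reward while using $M$ units per period on average.

The index concerns one source at a time, so we omit $i$. Only the inequalities $0<\alpha<1$, $u>0$ and $C>0$ will matter. Write
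\[
f(x)=\alpha x+u,\qquad u^*=\frac{u}{1-\alpha},\qquad y^+=\max(y,0).
\]
As in \cite{AB}, the state space is $S=[u,u^*]$, which both actions preserve. For $x\in S$ the iterates
\begin{equation}\label{orbit}
f^k(x)=u^*-\alpha^k(u^*-x),\qquad k\ge0,
\end{equation}
are nondecreasing in $k$ and tend to $u^*$.

\section{Whittle index}

Relaxing the budget with a multiplier $\lambda\in\mathbb R$ amounts to paying the source a subsidy $C\lambda$ for each passive period. The dynamic programming equation of the subsidized source is $V(x)+\beta=\max(C\lambda+V(f(x)),\,x+V(u))$. Adding a constant to $V$ changes nothing, so we write it as
\begin{equation}\label{DP}
V(x)+\beta=\max\big(C\lambda+V(f(x)),\ x\big)\quad(x\in S),\qquad V(u)=0.
\end{equation}
As in \cite{AB}, a \emph{solution} consists of a continuous function $V$ on $S$ and a number $\beta$. Given a solution, the subsidized reward at time $t$ under any control is at most $\beta+V(X(t))-V(X(t+1))$, with equality for an action that attains the maximum in \eqref{DP}. Since $V$ is bounded, averaging over $t$ shows that $\beta$ is the optimal average reward and that maximizing actions achieve it.

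The advantage of the passive action and the passive set are
\[
\Delta(x)=C\lambda+V(f(x))-x,\qquad B(\lambda)=\{x:\Delta(x)\ge0\}.
\]
The source is \emph{indexable} if $B(\lambda)$ grows from the empty set to the whole state space as $\lambda$ runs from $-\infty$ to $\infty$. The \emph{Whittle index} of $x$ is then the value of $\lambda$ at which $\Delta(x)=0$. The \emph{index policy} is the heuristic that serves the sources with the largest current indices.

\section{Dynamic programming equation}

Fix $\lambda$, and replace the unknowns $(V,\beta)$ by $(W,a)$ through the invertible substitution
\begin{equation}\label{sub}
\beta=C\lambda+u-(1-\alpha)a,\qquad V(x)=x-\beta+(1-\alpha)W(x).
\end{equation}
It gives
\begin{equation}\label{adv}
\Delta(x)=(1-\alpha)\big(a-x+W(f(x))\big).
\end{equation}
The two conditions in \eqref{DP} say that $V(x)+\beta-x=\Delta(x)^+$ and $V(u)=0$. They therefore become, respectively,
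\begin{align}
W(x)&=\big(a-x+W(f(x))\big)^+\qquad(x\in S),\label{rec}\\
C\lambda&=(1-\alpha)\big(a+W(u)\big).\label{norm}
\end{align}
The recursion \eqref{rec} does not involve $\lambda$. To solve it, put
\[
W_a(x)=\sum_{k\ge0}\big(a-f^k(x)\big)^+,\qquad a\le u^*,\ x\in S.
\]
By \eqref{orbit} the $k$th term is at most $\alpha^ku^*$, so the sum is continuous in $(a,x)$.

\begin{lemma}\label{L1}
Let $a<u^*$. Then $W_a$ is the only bounded solution of \eqref{rec}, and $a-x+W_a(f(x))$ has the same sign as $a-x$, with $\sgn 0=0$.
\end{lemma}

\begin{proof}
If $x<a$, then $a-x+W_a(f(x))=W_a(x)>0$. If $x\ge a$, then $W_a(x)=W_a(f(x))=0$. This proves both \eqref{rec} and the claim about signs.

Let $W$ be any bounded solution and let $x\in S$. If $W(f^n(x))$ were positive for all large $n$, then \eqref{rec} would give
\[
W(f^{n+1}(x))-W(f^n(x))=f^n(x)-a\longrightarrow u^*-a>0,
\]
contradicting boundedness. So $W(f^n(x))=0$ for some $n$ with $f^n(x)\ge a$. Thus $W$ and $W_a$ agree at $f^n(x)$, and $n$ backward steps of \eqref{rec} give $W(x)=W_a(x)$.
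\end{proof}

\section{Derivation of Whittle index}

In view of \eqref{norm}, define
\[
\gamma(a)=\frac{1-\alpha}{C}\big(a+W_a(u)\big),\qquad a\le u^*.
\]
Since $(1-\alpha)f^{k-1}(u)=u-\alpha^ku$ for $k\ge1$, we have
\begin{equation}\label{series}
\gamma(x)=\frac1C\sum_{k\ge0}\big((1-\alpha)x-u+\alpha^ku\big)^+,\qquad x\in S.
\end{equation}
In particular $\gamma(u^*)=u^*/C$. The function $a\mapsto W_a(u)$ is continuous and nondecreasing, and it vanishes for $a\le u$. Hence $\gamma$ is a continuous, strictly increasing bijection from $(-\infty,u^*]$ onto $(-\infty,u^*/C]$.

\begin{theorem}\label{T1}
Let $0<\alpha<1$, $u>0$ and $C>0$. For every $\lambda\in\mathbb R$, equation \eqref{DP} has exactly one continuous solution, and for this solution
\begin{equation}\label{sign}
\sgn\Delta(x)=\sgn\big(\lambda-\gamma(x)\big),\qquad x\in S.
\end{equation}
Thus the source is indexable and its Whittle index is $\gamma$. For $u\le x<u^*$,
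\begin{equation}\label{formula}
\gamma(x)=\frac1C\left[\eta(x)\big((1-\alpha)x-u\big)+\frac{1-\alpha^{\eta(x)}}{1-\alpha}\,u\right],
\end{equation}
where
\[
\eta(x)=\left\lceil\log_\alpha\frac{u-(1-\alpha)x}{u}\right\rceil .
\]
Accordingly, the index policy crawls the sources in decreasing order of $\gamma_i(X_i(t))$ until the budget is reached.
\end{theorem}

\noindent\textbf{Remark:} At $x=u^*$ the logarithm is undefined, and the index $u^*/C$ is the limit of \eqref{formula}. The state $n$ periods after the latest crawl is $x=(1-\alpha^n)u^*$. There $\eta(x)=n$, and \eqref{formula} takes the shorter form $C\gamma(x)=n((1-\alpha)x-u)+x$ noted in \cite{AB}.

\begin{proof}
At the fixed point $x=u^*$, \eqref{rec} gives $W(u^*)\ge a-u^*+W(u^*)$. So every solution has $a\le u^*$, and there are two kinds to consider.

\emph{Solutions with $a<u^*$.} By Lemma \ref{L1}, \eqref{rec} and \eqref{norm} hold if and only if $W=W_a$ and $\lambda=\gamma(a)$. So there is exactly one such solution when $\lambda<u^*/C$, and none otherwise. By \eqref{adv} and Lemma \ref{L1}, it satisfies
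\[
\sgn\Delta(x)=\sgn(a-x)=\sgn\big(\gamma(a)-\gamma(x)\big),
\]
which is \eqref{sign}.

\emph{Solutions with $a=u^*$, that is, $\beta=C\lambda$.} Since $W\ge0$ by \eqref{rec}, we have $\Delta\ge0$ by \eqref{adv}. Then \eqref{DP} gives $V(x)=V(f(x))$. By \eqref{orbit} and continuity, $V$ is constant, hence zero. The pair $(0,C\lambda)$ solves \eqref{DP} exactly when $\lambda\ge u^*/C$. In that case $\Delta(x)=C\lambda-x$ and $\lambda-\gamma(x)$ are both positive, unless $x=u^*=C\lambda$, when both vanish.

This proves existence, uniqueness and \eqref{sign} for all $\lambda$. It follows that $B(\lambda)=\{x\in S:\gamma(x)\le\lambda\}$, which grows from $\emptyset$ to $S$, and that $\Delta(x)=0$ exactly when $\lambda=\gamma(x)$. Finally, for $x<u^*$ the $k$th term of \eqref{series} is positive if and only if $\alpha^k>(u-(1-\alpha)x)/u$, that is, $k<\eta(x)$. Adding these terms gives \eqref{formula}.
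\end{proof}

\section{Stochastic case}

Section 7 of the 2015 report \cite{AB} states that the conclusions of its Theorem 1 persist when the actual utility at a source is observed. We show that indexability persists but the formula does not. Nothing in this section is needed for Theorem \ref{T1}.

The constant increment $u$ is now replaced by i.i.d.\ copies $U_1,U_2,\dots$ of the utility $U\ge0$ added in one period, and the state space is $[0,\infty)$. As $U$ is compound Poisson with mean $u>0$,
\begin{equation}\label{U}
E[U]=u,\qquad U\text{ is unbounded},\qquad p:=P(U=0)>0.
\end{equation}
With $Qh(x)=E[h(\alpha x+U)]$, the dynamic programming equation is
\begin{equation}\label{SDP}
V(x)+\beta=\max\big(C\lambda+QV(x),\ x+QV(0)\big),\qquad x\ge0,
\end{equation}
and the passive advantage is $\Delta(x)=C\lambda+QV(x)-QV(0)-x$. As in \cite{AB}, we work with Lipschitz $V$.

Let $Y_0=x$ and $Y_n=\alpha Y_{n-1}+U_n$. For $g>0$ put
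\[
H_g(x)=\sup_\tau E[Y_\tau-g\tau],
\]
where $\tau\ge1$ ranges over the bounded stopping times of $(U_n)$.

\begin{lemma}\label{L2}
Under \eqref{U}, $H_g$ is finite and $\alpha$-Lipschitz. For each $x\ge0$, the map $g\mapsto H_g(x)$ is a strictly decreasing bijection from $(0,\infty)$ onto $\mathbb R$.
\end{lemma}

\begin{proof}
Choose $K\ge0$ with $E[(U-K)^+]\le g$. Since
\[
Y_n\le x+\frac{K}{1-\alpha}+\sum_{k=1}^n(U_k-K)^+,
\]
Wald's identity gives $H_g(x)\le x+K/(1-\alpha)$. Each $E[Y_\tau-g\tau]$ is affine in $(x,g)$, with slopes $E[\alpha^\tau]\in[0,\alpha]$ and $-E[\tau]\le-1$. So $H_g(x)$ is $\alpha$-Lipschitz in $x$. In $g$ it is convex, hence continuous, and it decreases strictly to $-\infty$.

For arbitrary $K>0$ and $n\geq 1$, stop at the first $k$ with $U_k>K$, or at time $n$ if that is earlier. This shows that $\lim_{g\downarrow0}H_g(x)\ge K(1-P(U\le K)^n)$. As $U$ is unbounded, the limit is $+\infty$.
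\end{proof}

\begin{theorem}\label{T2}
Assume \eqref{U}.
\begin{enumerate}
\item[(1)] For every $\lambda$, equation \eqref{SDP} has a solution with $V$ Lipschitz, unique up to a constant added to $V$. The source is indexable. The index of $x$ is $H_g(0)/C$, where $g$ is the root of $H_g(x)=x$.
\item[(2)] For $u\le x\le(1+p\alpha)u$, this index is strictly larger than the value $\gamma(x)$ in \eqref{formula}.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) Given $\lambda$, choose $g$ with $H_g(0)=C\lambda$, and let $V(x)=\max(x,H_g(x))$. Backward induction for stopping times bounded by $n$, followed by monotone convergence in $n$, gives $H_g=QV-g$. Hence \eqref{SDP} holds with $\beta=C\lambda+g=QV(0)$, and $\Delta(x)=H_g(x)-x$. By Lemma \ref{L2}, applied at $0$ and at $x$, the map $\lambda\mapsto\Delta(x)$ is a strictly increasing bijection of $\mathbb R$. This gives indexability and the index.

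For uniqueness, note that the Lipschitz constant $L$ of any solution satisfies $L\le\max(\alpha L,1)$. Thus $L\le1$, and
\begin{equation}\label{slope}
\Delta(y+h)\le\Delta(y)-(1-\alpha)h,\qquad y,h\ge0.
\end{equation}
Normalize solutions by $QV(0)=\beta$. Then
\[
V(x)=\max\big(C\lambda-\beta+QV(x),\ x\big)=x+\Delta(x)^+,
\]
which equals $x$ for large $x$. Take two solutions with $\beta\le\beta'$. The difference $D=V'-V$ is continuous, vanishes for large $x$, and satisfies $D\le(QD)^+$. If $D$ had a positive maximum $m$, unboundedness of $U$ would give $QD<m$ everywhere, a contradiction. So $D\le0$ and $\beta'-\beta=QD(0)\le0$. Hence $\beta=\beta'$, and $D=0$ by symmetry.

(2) Take $\lambda=\gamma(x)$. As $u\le x\le f(u)$, we have $W_x(u)=x-u$, so
\[
\Delta(0)=C\lambda=(1-\alpha)(2x-u)\ge(1-\alpha)\alpha x.
\]
Inserting $V(y)=y+\Delta(y)^+$ into the definition of $\Delta$ gives
\[
\Delta(x)=(1-\alpha)(x-u)+E\big[\Delta(\alpha x+U)^+-\Delta(U)^+\big].
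\]
By \eqref{slope} the integrand is nonpositive. By \eqref{slope} and the bound on $\Delta(0)$, it is at most $-(1-\alpha)\alpha x$ on $\{U=0\}$. Therefore
\[
\Delta(x)\le(1-\alpha)\big((1-p\alpha)x-u\big)\le-(1-\alpha)p^2\alpha^2u<0.
\]
Crawling is thus strictly preferred at $\lambda=\gamma(x)$, and by (1) the index exceeds $\gamma(x)$.
\end{proof}

\section{Numerical example}

The deterministic solution is easy to check by hand. For $\alpha=1/2$ and $u=C=1$ we have $S=[1,2]$ and
\[
\gamma(x)=\tfrac12\Big[x+(x-1)^++\big(x-\tfrac32\big)^++\big(x-\tfrac74\big)^++\cdots\Big].
\]
The subsidy $\lambda=3/4$ corresponds to the threshold $a=5/4$. Then \eqref{sub} gives $\beta=9/8$ and $V(x)=x-\frac98+\frac12(\frac54-x)^+$. The optimal policy waits in state $1$ and crawls in state $3/2$. Its average reward is $\frac12(\frac34+\frac32)=\frac98$, in agreement with $\beta$.

\section{Conclusions and future works}

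In the deterministic crawling model, taking the threshold as the unknown splits the average reward equation into an explicitly solvable recursion and the scalar relation $\lambda=\gamma(a)$. Indexability and the formula of \cite{AB} follow because $\gamma$ is strictly increasing. The argument uses the fact that a passive trajectory never falls back below a level it has reached. Observed random arrivals destroy this property, and the index is then given by a stopping problem. It would be useful to bound the difference between the two indices when arrival rates are large.

\end{document}
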